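# A Characterization of Proper Evaluation Criteria for Interval-Censored Data on a Finite Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Many criteria used to compare forecasts of censored event times, including concordance indices, calibration metrics and scores with estimated weights, are not averages of a per-subject score. We determine which criteria are proper, allowing any function of the joint distribution of the forecast and the observed interval. We work on a finite grid of at least three cells on which every interval of one or two cells can be observed. The censoring mechanism is unknown and strictly positive, and it may depend on covariates that the criterion does not see.

Under the constant-sum assumption, a criterion is proper if and only if (i) recalibration never worsens it and (ii) it never reverses the logarithmic score's ranking of two calibrated models of the same data. No continuity is assumed. Condition (ii) remains necessary within any open convex set of mechanisms, however small, and under independent monitoring with one or two visits. Consequently, a proper criterion that uses only the predicted risk at one horizon cannot distinguish between calibrated models. Finally, for cell probabilities bounded away from zero, every weakly continuous proper criterion is a uniform limit of metrics that are strictly proper at each sample size.

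## 1. Introduction

Interval-censored data arise whenever subjects are examined at intermittent visits, so that an event time $Y$ is only known to lie in an interval $(L,R]$. A predictive model outputs a distribution for $Y$ given covariates, and competing models must be compared using the intervals. A basic requirement on the comparison is properness: no model should do better than the ground truth.

Yanagisawa & Akiyama (2026) study two tools for this task. They prove that the logarithmic score, IC-Log, is proper under the constant-sum assumption, and they introduce a calibration metric, IC-Cal. They close by asking for an assessment of reliability that is valid under the constant-sum assumption as well. This raises a broader question: what else can be measured properly?

Without censoring there is a wide choice. Two calibrated models are ranked alike by all proper scoring rules only when one is a refinement of the other (Blackwell, 1953; DeGroot & Fienberg, 1983). Otherwise the ranking reflects the evaluator's priorities, such as accuracy at a particular horizon. With censoring, several popular criteria have been shown to be improper one at a time (Blanche et al., 2019; Rindt et al., 2022). A general answer has to go beyond scoring rules, because many of these criteria compare subjects with each other or estimate weights from the test set.

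We allow the criterion to be an arbitrary function of the joint distribution of the forecast and the interval. We assume a finite grid of at least three cells, on which all intervals of one or two cells are observable, and a positive censoring mechanism that may vary with covariates hidden from the criterion. We show that the choice available without censoring then disappears. Among calibrated models of the same data, no proper criterion can reverse the ranking given by IC-Log.

The proof is a conversion theorem. Pooling groups of subjects and giving them one calibrated forecast can never improve a proper criterion. We prove that one calibrated distribution can be turned into another with the same interval distribution, exactly and in finitely many pooling steps, whenever the first has the smaller logarithmic score.

In this setting, our contributions are as follows.

1. We characterize all proper criteria under the constant-sum assumption. Up to tie-breaking, each is a nondecreasing function of the recalibrated IC-Log plus an arbitrary nonnegative penalty for miscalibration (Theorems 4.3–4.5).
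2. For cell probabilities bounded away from zero, we show that the weakly continuous proper criteria are exactly the continuous uniform limits of strictly proper finite-sample metrics. We also give a closed-form strictly proper version of the quadratic IC-Cal (Section 5).

## 2. Interval-Censored Data

### 2.1. Grid and Observations

The possible monitoring times divide the time axis into cells $1,\dots,d$. A forecast is a point $q$ of the open simplex
$$\Delta=\Big\{q\in(0,1)^d:\ \sum_y q_y=1\Big\}.$$
An observation is a set $I$ of consecutive cells, and $J$ is the family of observable intervals. For $v\in\mathbb R^d$ and $k\in\mathbb R^J$, we write
$$v(I)=\sum_{y\in I}v_y,\qquad (v\cdot k)(I)=v(I)\,k(I).$$

The following assumption is in force throughout.

**Assumption 2.1.** We have $d\ge3$, and $J$ contains every interval of one or two cells.

### 2.2. IC-Log and IC-Cal

Let $\nu$ be a joint distribution of a forecast $Q$ and an interval $I$. We write $\bar\nu$ for the marginal distribution of $I$. The expected IC-Log is
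$$\mathcal L(\nu)=\mathbb E_\nu[-\log Q(I)].$$

For $I=\{l+1,\dots,r\}$ and $u\in[0,1]$, define
$$\psi_{q,I}(u)=\min\Big\{1,\ \frac{(u-q_1-\dots-q_l)_+}{q(I)}\Big\}-u .$$
The metric IC-Cal with exponent $p\ge1$ is $\int_0^1|\mathbb E_\nu\psi_{Q,I}(u)|^p\,du$. Our notion of calibration requires this metric to vanish conditionally on the forecast.

**Definition 2.2 (Calibration).** The distribution $\nu$ is *calibrated* if $\mathbb E_\nu[\psi_{Q,I}(u)\mid Q]=0$ for all $u$.

This is a property of the observable data. It does not refer to the latent event time.

## 3. Assumptions on the Censoring Mechanism

### 3.1. The Constant-Sum Assumption

If $Y$ has distribution $q$, the observed interval has distribution $q\cdot k$, where $k(I)$ is the probability of observing $I$ given $Y\in I$. The constant-sum assumption (Oller et al., 2004) is
$$\sum_{I\ni y}k(I)=1\qquad\text{for every cell }y. \tag{1}$$
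We call a nonnegative solution of (1) a *mechanism*. For a mechanism $k$ and any forecast $\hat q$, the vector $\hat q\cdot k$ is a probability distribution. Hence
$$\mathbb E_{I\sim q\cdot k}\big[-\log\hat q(I)+\log q(I)\big]=\mathrm{KL}(q\cdot k\,\|\,\hat q\cdot k). \tag{2}$$
This is the identity behind Theorem 4.8 of Yanagisawa & Akiyama (2026). If $k$ is strictly positive, (2) vanishes only when $\hat q=q$.

**Lemma 3.1.** Let $P$ be a probability distribution on $J$.

(a) The constant forecast $q$ is calibrated for $I\sim P$ if and only if $P=q\cdot k$ for some mechanism $k$.

(b) If $P$ is strictly positive, exactly one such $q$ exists. It is the unique minimizer $q(P)$ of $-\sum_IP(I)\log q(I)$.

Part (a) shows that, on a finite grid, the ground truth has zero IC-Cal under the constant-sum assumption. Part (b) is classical: $q(P)$ is the population version of Turnbull's (1976) estimator, and the factorization is a case of the results of Gill et al. (1997). A short proof is given in Appendix A.1.

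### 3.2. Classes of Populations

**Definition 3.2 (Class).** A *class* is a pair $(\mathcal Q,\mathcal K)$ of nonempty convex sets. The set $\mathcal Q$ is open in $\Delta$. The set $\mathcal K$ consists of strictly positive mechanisms and is open in the affine space defined by (1). The *full class* has $\mathcal Q=\Delta$ and contains all strictly positive mechanisms.

A *population* in the class has finitely many covariate values $x$. Each has a probability $w_x>0$, a ground truth $q_x\in\mathcal Q$ and a mechanism $k_x\in\mathcal K$. The definition covers the following situations.

- **Case-$K$ data under non-informative censoring, with $2\le K\le d-2$.** Here $J$ consists of the intervals of at most $d-K$ cells. Every mechanism arises non-informatively: given the cell $y$, select $I\ni y$ with probability $k(I)$ and complete its endpoints to a schedule of $K$ visits. This gives the full class.
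- **Independent monitoring with one or two visits.** Here $J$ consists of all intervals other than $\{1,\dots,d\}$, so the affine space (1) has dimension $d(d-1)/2-1$. There are $d(d-1)/2$ schedules. Their mechanisms are linearly independent, because each two-visit schedule has its own middle interval and distinct one-visit schedules share no interval. Their mixtures with positive weights therefore form an admissible $\mathcal K$.
- **Almost known mechanisms.** The set $\mathcal K$ may be an arbitrarily small ball around one strictly positive mechanism.

## 4. Proper Evaluation Criteria

### 4.1. Definitions

A *model* assigns a forecast $\hat q_x\in\mathcal Q$ to each covariate value. Its *evaluation law* is the joint distribution of forecast and interval:
$$\nu=\sum_x w_x\,\delta_{\hat q_x}\otimes(q_x\cdot k_x).$$
The marginal $\bar\nu$ does not depend on the model. The evaluation law of the ground truth is called a *truthful law*.

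By Lemma 3.1, the truthful laws of a class are the calibrated evaluation laws whose conditional mechanisms given $Q$ lie in $\mathcal K$. In the full class, every calibrated evaluation law is truthful for some population.

**Definition 4.1 (Proper Criterion).** A *criterion* is any real-valued function $\Phi$ of the evaluation law, with smaller values preferred. It is *proper* for a class if $\Phi(\mu)\le\Phi(\nu)$ whenever $\mu$ is the truthful law of a population in the class and $\nu$ is the evaluation law of a model on that population.

**Definition 4.2 (Pooling).** Let $\mu$ and $\mu'$ be truthful laws of a class. We call $\mu'$ a *pooling* of $\mu$ if some population in the class has truthful law $\mu$ and admits a model with evaluation law $\mu'$.

### 4.2. Characterization

**Theorem 4.3 (Conversion).** *Under Assumption 2.1, fix any class, and let $\mu\ne\mu'$ be truthful laws with $\bar\mu=\bar\mu'$. A finite sequence of poolings leads from $\mu$ to $\mu'$ if and only if $\mathcal L(\mu)<\mathcal L(\mu')$.*

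A proper criterion cannot decrease along a pooling. This gives the next theorem at once.

**Theorem 4.4 (Ranking).** *Under Assumption 2.1, let $\Phi$ be proper for a class. For all truthful laws $\mu,\mu'$ of that class with $\bar\mu=\bar\mu'$,*
$$\mathcal L(\mu)<\mathcal L(\mu')\quad\Longrightarrow\quad\Phi(\mu)\le\Phi(\mu'). \tag{3}$$

In the full class, every evaluation law $\nu$ has a *recalibration* $\nu^{\rm cal}$. It is obtained by replacing each forecast $\hat q$ with $q(P)$, where $P$ is the conditional distribution of $I$ given $Q=\hat q$.

**Theorem 4.5 (Characterization).** *Under Assumption 2.1, a criterion $\Phi$ is proper for the full class if and only if both of the following hold:*

*(i) $\Phi(\nu^{\rm cal})\le\Phi(\nu)$ for every evaluation law $\nu$.*

*(ii) Implication (3) holds for all calibrated evaluation laws with the same interval marginal.*

*In that case, for each marginal $P$ there are a nondecreasing function $\Psi_P$ and a countable set $E_P$ such that*
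$$\Phi(\nu)=\Psi_{P}\big(\mathcal L(\nu^{\rm cal})\big)+\mathrm{Pen}(\nu)\qquad\text{whenever }\bar\nu=P\text{ and }\mathcal L(\nu^{\rm cal})\notin E_P. \tag{4}$$
*Here $\mathrm{Pen}$ is nonnegative and vanishes on calibrated laws. If $\Phi$ is continuous along segments between calibrated laws, $E_P$ can be taken to be empty.*

Thus the penalty for miscalibration can be chosen freely, whereas sharpness can be rewarded only through IC-Log, apart from tie-breaking.

**Corollary 4.6 (Partial Summaries).** *Under Assumption 2.1, let $A$ be a linear map from $\mathbb R^d$ to $\mathbb R^m$ with $m\le d-2$. Suppose that $\Phi$ is proper for a class and depends only on the distribution of $(AQ,I)$. Then $\Phi$ takes the same value on all truthful laws of the class with a given interval marginal.*

Proofs are given in Appendix A.

**Significance for Existing Criteria.** Corollary 4.6 applies to Brier scores and AUCs at a fixed horizon, and to concordance indices based on a predicted risk or a predicted mean. It allows any weighting or correction computed from those summaries and the intervals. In the full class, such a criterion is either improper or gives the ground truth exactly the same value as the covariate-free Turnbull forecast.

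**Role of the Assumptions.** The corollary, and hence Theorem 4.4, fails in each of the following cases.

- If the mechanism $k$ is known, so that $\mathcal K$ is not open, then $\mathbb E[Q_1^2-2Q_1\mathbf 1\{I=\{1\}\}/k(\{1\})]$ is proper.
- For Case-1 data, the interval reveals the visit time. The Brier score that counts only subjects seen at one chosen time is then proper.
- For $d=3$ and $J=\{\{1\},\{2\},\{3\},\{2,3\}\}$, which is right censoring, the Brier score of the first cell is proper. This family lacks only one of the intervals required by Assumption 2.1.

**Remark.** The proofs never use that the larger members of $J$ are intervals, provided that calibration is defined by Lemma 3.1(a). They apply to any family of nonempty sets that contains all singletons and all consecutive pairs in some ordering of at least three outcomes. Examples are the rectangles of bivariate interval censoring and unrestricted partial labels.

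## 5. Strictly Proper Calibration Metrics

Section 4 concerns population values. We now ask which criteria can be implemented with exact properness on a finite test set.

Consider $n$ independent subjects with arbitrary ground truths $q_i$, arbitrary mechanisms $k_i$ and forecasts $\hat q_i$. The mechanisms may have zero entries.

**Definition 5.1.** A function $S_n$ of $(\hat q_i,I_i)_{i\le n}$ is a *strictly proper metric* if, for all ground truths and mechanisms, its expectation is minimized at $\hat q_i=q_i$, and every minimizer satisfies $\hat q_i\cdot k_i=q_i\cdot k_i$ for all $i$.

This extends the strict $LR$-properness of Yanagisawa & Akiyama (2026) to functions of the whole sample.

### 5.1. A Closed Form for the Quadratic IC-Cal

Let $\psi_i=\psi_{\hat q_i,I_i}\in L^2[0,1]$. The empirical IC-Cal with $p=2$ is $\|n^{-1}\sum_i\psi_i\|^2$.

This quantity is not proper. Take $d=3$ and a subject who is seen at both monitoring times and has ground truth $(1/3,1/3,1/3)$. Give this subject the forecast $(a,1-a-b,b)$, and forecast all other subjects correctly. The cross terms have mean zero, so the expected metric is a constant plus
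$$\frac{(1-a)^2+(a^2-ab+b^2)+(1-b)^2}{9n^2}.$$
Its derivative in $a$ at the ground truth is $-1/(9n^2)\ne0$.

Replacing the diagonal terms by IC-Log repairs the defect.

**Proposition 5.2.** *Under the constant-sum assumption, for every $n$, the metric*
$$S_n=\frac1{n^2}\Big[\sum_{i\ne j}\langle\psi_i,\psi_j\rangle-\sum_i\log\hat q_i(I_i)\Big]$$
*is strictly proper. It exceeds the empirical quadratic IC-Cal by an amount between zero and $1/n$ times the average IC-Log.*

### 5.2. General Criteria

Fix $0<\tau<1/d$ and let $\Delta_\tau=\{q\in\Delta:\min_yq_y\ge\tau\}$. Let $\mathcal P$ be the set of probability measures on $\Delta_\tau\times J$, with the weak topology. Let $\nu_n$ denote the empirical distribution of $(\hat q_i,I_i)_{i\le n}$.

**Theorem 5.3.** *Under Assumption 2.1, restrict forecasts and ground truths to $\Delta_\tau$, and let $\Phi:\mathcal P\to\mathbb R$ be continuous. The following are equivalent.*

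*(a) $\Phi$ is proper for the class formed by the interior of $\Delta_\tau$ and all strictly positive mechanisms.*

*(b) There are strictly proper metrics $S_n$ such that $|S_n-\Phi(\nu_n)|\to0$ uniformly over all samples.*

Every nonnegative criterion that vanishes on calibrated laws is proper. The theorem therefore applies to IC-Cal for every $p\ge1$, and to every other weakly continuous measure of miscalibration. Proofs for this section are given in Appendix B.

## 6. Related Work

**Censored outcomes.** The closest work is Yanagisawa & Akiyama (2026), which validates one score and one calibration metric. For right-censored data, Rindt et al. (2022) prove properness of the likelihood and give counterexamples for other criteria. Jonkers et al. (2026) construct proper scores from a specified or estimated censoring law. Cid-Sueiro (2012) studies per-observation losses that are proper for a family of partial-labeling mechanisms. To our knowledge, no earlier work characterizes general criteria under censoring.

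**The logarithmic score.** Classical characterizations assume locality (Shuford et al., 1966) or a data-processing axiom (Jiao et al., 2015), and they concern per-observation losses. Lemma A.3 is an auxiliary statement of that additive kind. Theorem 4.3 is what removes additivity and regularity. Equation (4) has the form of the calibration–refinement decomposition (DeGroot & Fienberg, 1983; Bröcker, 2009), with the refinement term now forced.

**Truthful calibration.** Haghtalab et al. (2024) raised the question of whether calibration measures reward truthful forecasts. Hartline et al. (2025) constructed an exactly truthful quadratic measure for independent binary outcomes, and Gokul et al. (2026) study the sequential setting. These works assume fully observed outcomes. Our construction also uses kernel U-statistics of the kind introduced for calibration by Widmann et al. (2019).

**Proof techniques.** Two ideas in Appendix A come from axiomatic thermodynamics. One is the use of the Hahn–Banach theorem on a cone of processes (Feinberg & Lavine, 1983). The other is the repeated use of a small catalyst, as in the cancellation law of Lieb & Yngvason (1999).

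## 7. Conclusion

On a finite grid satisfying Assumption 2.1, with positive constant-sum mechanisms that may depend on hidden covariates, IC-Log and calibration account for all proper evaluation up to tie-breaking. An evaluator who wants a different ranking of calibrated models must give up properness or use further information about the monitoring process.

Several questions remain open. We do not treat continuous monitoring times, or independent monitoring with exactly $K$ visits for every subject, whose mechanisms need not contain an open set. We also give no bound on the number of poolings in Theorem 4.3, so our results do not quantify how far an improper criterion is from being proper.

## References

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.

Blanche, P., Kattan, M. W., & Gerds, T. A. (2019). The c-index is not proper for the evaluation of t-year predicted risks. *Biostatistics*.

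Bröcker, J. (2009). Reliability, sufficiency, and the decomposition of proper scores. *Quarterly Journal of the Royal Meteorological Society*.

Cid-Sueiro, J. (2012). Proper losses for learning from partial labels. *NeurIPS*.

DeGroot, M. H., & Fienberg, S. E. (1983). The comparison and evaluation of forecasters. *The Statistician*.

Feinberg, M., & Lavine, R. (1983). Thermodynamics based on the Hahn–Banach theorem: the Clausius inequality. *Archive for Rational Mechanics and Analysis*.

Gill, R. D., van der Laan, M. J., & Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*.

Gokul, A., Hartline, J., Hu, L., Ullman, J., & Wu, Y. (2026). Truthful calibration measures for sequential prediction. arXiv:2608.21348.

Haghtalab, N., Qiao, M., Yang, K., & Zhao, E. (2024). Truthfulness of calibration measures. *NeurIPS*.

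Hartline, J., Hu, L., & Wu, Y. (2025). A perfectly truthful calibration measure. arXiv preprint.

Jiao, J., Courtade, T. A., Venkat, K., & Weissman, T. (2015). Justification of logarithmic loss via the benefit of side information. *IEEE Transactions on Information Theory*.

Jonkers, J., Van Wallendael, G., Duchateau, L., & Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.

Lieb, E. H., & Yngvason, J. (1999). The physics and mathematics of the second law of thermodynamics. *Physics Reports*.

Oller, R., Gómez, G., & Calle, M. L. (2004). Interval censoring: model characterizations for the validity of the simplified likelihood. *Canadian Journal of Statistics*.

Rindt, D., Hu, R., Steinsaltz, D., & Sejdinovic, D. (2022). Survival regression with proper scoring rules and monotonic neural networks. *AISTATS*.

Shuford, E. H., Albert, A., & Massengill, H. E. (1966). Admissible probability measurement procedures. *Psychometrika*.

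Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B*.

Widmann, D., Lindsten, F., & Zachariah, D. (2019). Calibration tests in multi-class classification: a unifying framework. *NeurIPS*.

Yanagisawa, H., & Akiyama, S. (2026). A strictly proper scoring rule and a calibration metric for interval-censored data analysis.

## A. Proofs for Sections 3 and 4

### A.1. Proof of Lemma 3.1 and Notation

*Proof of Lemma 3.1.* The function $u\mapsto\mathbb E_P\psi_{q,I}(u)$ is continuous and vanishes at zero. On the segment of $[0,1]$ that corresponds to cell $y$, its slope is $\sum_{I\ni y}P(I)/q(I)-1$. This proves (a).

Since $J$ contains the singletons, the objective in (b) is strictly convex and diverges at the boundary of $\Delta$. Its unique minimizer is characterized by $\sum_{I\ni y}P(I)/q(I)$ being constant in $y$. Averaging with weights $q_y$ shows that the constant is one. ∎

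**Linear algebra.** Define
$$\mathcal T=\Big\{v\in\mathbb R^d:\sum_yv_y=0\Big\},\qquad \mathcal V=\Big\{k\in\mathbb R^J:\sum_{I\ni y}k(I)\text{ is constant in }y\Big\}.$$
Because $J$ contains the singletons, $\dim\mathcal V=|J|-d+1$. With $e_I$ denoting the unit vectors of $\mathbb R^J$, the space $\mathcal V$ contains
$$e=\sum_ye_{\{y\}}\qquad\text{and}\qquad k^I=\sum_{y\in I}e_{\{y\}}-e_I\quad(I\in J).$$

For $q\in\Delta$, $a,v\in\mathcal T$ and $k\in\mathcal V$, set
$$\ell_{q,a}(Z)=\sum_I\frac{Z(I)a(I)}{q(I)},\qquad B_{q,k}(v,a)=\ell_{q,a}(v\cdot k).$$
The form $B_{q,k}$ is symmetric and linear in $k$. It is positive definite if $k>0$ or $k=e$.

Each $\ell_{q,a}$ vanishes on $q\cdot\mathcal V$. By dimension, these are all the linear functionals that do so. Applying them to a vanishing sum $v\cdot k+q\cdot k'$ and counting dimensions gives
$$\mathbb R^J=(\mathcal T\cdot k)\oplus(q\cdot\mathcal V)\qquad\text{for }k\in\mathcal V,\ k>0. \tag{5}$$
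By Lemma 3.1, (5) and the inverse function theorem, $(q,k)\mapsto q\cdot k$ is a diffeomorphism from $\Delta\times\{k\in\mathcal V:k>0\}$ onto $(0,\infty)^J$.

**States.** Fix a class. Let $\mathcal C=\{wk:w>0,\ k\in\mathcal K\}$, which is an open convex cone in $\mathcal V$. Then
$$\mathcal U=\{q\cdot k:q\in\mathcal Q,\ k\in\mathcal C\}$$
is an open connected cone in $\mathbb R^J$. We call $q\cdot\mathcal C$ the *fiber* of $q$.

A *state* is a finitely supported map $X:\mathcal Q\to\mathcal C\cup\{0\}$. States can be added and multiplied by nonnegative numbers. For $P=q\cdot k\in\mathcal U$, let $[P]$ be the state with value $k$ at $q$ and zero elsewhere. Define the linear maps
$$\sigma(X)=\sum_q q\cdot X(q),\qquad \mathcal L(X)=-\sum_q\sum_I (q\cdot X(q))(I)\log q(I).$$
States for which $\sigma(X)$ has total mass one correspond exactly to truthful laws, through $X\mapsto\sum_q\delta_q\otimes(q\cdot X(q))$.

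A *merge* replaces $W+\sum_j[P_j]$ by $W+[\sum_jP_j]$, where $W$ is a state and the vectors $P_j$ and their sum lie in $\mathcal U$. Write $X\Rightarrow Y$ if finitely many merges, possibly none, lead from $X$ to $Y$. This relation is preserved under addition and positive scaling. A merge preserves $\sigma$. By Lemma 3.1(b), it strictly increases $\mathcal L$ unless all $P_j$ lie in one fiber, in which case it changes nothing.

For states of mass one, a merge is a pooling. To see this, take one covariate value for each $P_j$ and for each component of $W$. Give the former the common forecast of $\sum_jP_j$, and forecast the latter correctly.

### A.2. Producing a Small Amount of Any Forecast

**Lemma A.1.** *Let $q\in\Delta$, let $k_0\in\mathcal V$ be strictly positive, and let $T$ be a nonzero subspace of $\mathcal T$. Put $T^*=\{B_{q,k_0}(v,\cdot):v\in T\}$. If $B_{q,k}(v,\cdot)\in T^*$ for all $v\in T$ and $k\in\mathcal V$, then $T=\mathcal T$.*

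*Proof.* Since $B_{q,e}$ is nondegenerate, comparing dimensions gives $T^*=\{B_{q,e}(v,\cdot):v\in T\}$. For $y<d$, let $w_y\in\mathcal T$ have entry $-1$ at $y$, entry $1$ at $y+1$ and zeros elsewhere. Put
$$\rho_y(v)=B_{q,e}(w_y,v)=\frac{v_{y+1}}{q_{y+1}}-\frac{v_y}{q_y}.$$
For $I=\{y,y+1\}$, direct expansion gives
$$B_{q,k^I}(v,a)=\frac{q_yq_{y+1}}{q_y+q_{y+1}}\,\rho_y(v)\rho_y(a).$$
So if some $v\in T$ has $\rho_y(v)\neq0$, then $\rho_y\in T^*$, and therefore $w_y\in T$.

A nonzero $v\in\mathcal T$ is not proportional to $q$, so this happens for at least one $y$. Moreover $\rho_z(w_y)\ne0$ when $|z-y|=1$. Hence $T$ contains every $w_y$, and these vectors span $\mathcal T$. ∎

**Lemma A.2.** *Let $X$ be a state supported on at least two forecasts. For every compact $\mathcal Z\subset\mathcal U$ there is $\alpha>0$ such that, for each $P\in\mathcal Z$, we have $X\Rightarrow\alpha[P]+W$ for some state $W$.*

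*Proof.* Let $\mathcal A$ be the set of $P\in\mathcal U$ such that $X\Rightarrow\alpha[P]+W$ for some $\alpha>0$ and some state $W$. Any smaller $\alpha$ then works too.

The set $\mathcal A$ is a union of fibers, because for $k,k'\in\mathcal C$ we have $k-\beta k'\in\mathcal C$ when $\beta$ is small. It contains at least two fibers. Let $\Gamma$ be the convex cone of finite sums of elements of $\mathcal A$. Then
$$\Gamma\cap\mathcal U=\mathcal A,$$
since we can produce each summand from a separate fraction of $X$ and merge the results.

*Step 1: $\Gamma$ has nonempty interior.* Let $E$ be the linear span of $\Gamma$, and let $T=\{v\in\mathcal T:v\cdot\mathcal V\subset E\}$. If the fibers of $q$ and $q'$ lie in $\mathcal A$, then $q-q'\in T$, because $\mathcal C$ spans $\mathcal V$. In particular $T\neq\{0\}$.

The relative interior of $\Gamma$ is dense in $\Gamma$, so it contains a point $P_0=q_0\cdot k_0\in\mathcal U$. Take $v\in T$ and $k\in\mathcal V$. For small $|t|$, the point $P_0+t\,v\cdot k$ lies in $\mathcal A$. It therefore equals $q_t\cdot k_t$, where $(q_t,k_t)$ is smooth in $t$ and $q_t-q_0\in T$. Differentiating at zero gives
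$$v\cdot k=v'\cdot k_0+q_0\cdot k'\qquad\text{with }v'\in T,\ k'\in\mathcal V.$$
Applying each $\ell_{q_0,a}$ yields $B_{q_0,k}(v,\cdot)=B_{q_0,k_0}(v',\cdot)$. Lemma A.1 gives $T=\mathcal T$, and (5) gives $E=\mathbb R^J$.

*Step 2: $\mathcal A=\mathcal U$.* The connected set $\mathcal U$ meets the interior of $\Gamma$. Suppose that it is not contained in that interior. Then it meets the boundary of $\Gamma$.

This boundary is locally the graph of a convex function, so its points of differentiability are dense in it. Choose such a point $P_0=q_0\cdot k_0\in\mathcal U$. Since $\Gamma$ is a cone, there is a nonzero linear functional $\ell$ with $\ell\ge0$ on $\Gamma$ and $\ell(P_0)=0$. By differentiability,
$$\ell(Z)>0\quad\Longrightarrow\quad P_0+tZ\in\Gamma\ \text{ for all small }t>0. \tag{6}$$

The point $P_0$ is a limit of points of $\mathcal A$, and $\mathcal A$ is a union of fibers. Hence $\ell(q_0\cdot k)\ge0$ for all $k\in\mathcal C$. Equality holds at the interior point $k_0$ of $\mathcal C$, so $\ell$ vanishes on $q_0\cdot\mathcal V$. Thus $\ell=\ell_{q_0,a}$ for some nonzero $a\in\mathcal T$.

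Let $v\in\mathcal T$ satisfy $B_{q_0,k_0}(v,a)>0$. By (6), $(q_0+tv)\cdot k_0\in\mathcal A$ for small $t>0$. Its whole fiber then lies in $\mathcal A$, so for every $k\in\mathcal C$,
$$0\le\ell\big((q_0+tv)\cdot k\big)=t\,B_{q_0,k}(v,a).$$
A linear functional that is nonnegative on an open half-space bounded by a hyperplane through zero is a multiple of the functional defining that half-space. So $B_{q_0,k}(a,\cdot)$ is a multiple of $B_{q_0,k_0}(a,\cdot)$ for all $k\in\mathcal C$, and by linearity for all $k\in\mathcal V$. Lemma A.1 gives $\mathbb Ra=\mathcal T$, which contradicts $d\ge3$.

*Step 3: uniformity.* Each point of $\mathcal U$ is interior to a simplex contained in $\mathcal U$. Choose one $\alpha$ that works for all vertices $Z_i$ of this simplex. For a convex combination $P=\sum_i\lambda_iZ_i$,
$$X=\sum_i\lambda_iX\ \Rightarrow\ \alpha\sum_i\lambda_i[Z_i]+W\ \Rightarrow\ \alpha[P]+W.$$
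Finitely many such simplices cover $\mathcal Z$. ∎

### A.3. Additive Monotone Quantities

**Lemma A.3.** *Let $g:\mathcal U\to\mathbb R$. Suppose that, for each $q$, the map $k\mapsto g(q\cdot k)$ extends to a linear function on $\mathcal V$. Suppose also that $g(P+P')\ge g(P)+g(P')$ whenever $P,P',P+P'\in\mathcal U$. Then*
$$g(P)=c\,\mathcal L([P])+\langle b,P\rangle$$
*for some $c\ge0$ and $b\in\mathbb R^J$.*

*Proof.* The function $g$ is positively homogeneous and superadditive. It is therefore concave on each ball in $\mathcal U$, and hence locally Lipschitz.

Denote the linear extension by $g_k(q)$, for $k\in\mathcal V$. Choose a basis of $\mathcal V$ inside $\mathcal C$. This shows that every $g_k$ is locally Lipschitz and that, for almost every $q$, all the $g_k$ are differentiable at $q$. For such $q$, the function $g$ is differentiable at every point of the fiber of $q$.

The gradient of $g$ is constant on that fiber. Indeed, if $P,P'$ are nearby points of the fiber, the tangent plane at $P$ locally majorizes $g$ and agrees with it at $P'$. So it is also the tangent plane at $P'$, and the fiber is connected.

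Call this gradient $(s_I(q))_{I\in J}$. It is a locally bounded measurable function of $q$. Differentiating $g(q\cdot k)$ in $k$ and in $q$ gives, almost everywhere and for all $k\in\mathcal V$,
$$g_k=\sum_Ik(I)\,q(I)\,s_I,\qquad \mathrm dg_k=\sum_Ik(I)\,s_I\,\mathrm dq(I).$$
Comparing these identities gives $\sum_Ik(I)q(I)\,\mathrm ds_I=0$ in the sense of distributions. All derivatives below are taken in that sense. Write $s_y=s_{\{y\}}$. The choices $k=e$ and $k=k^I$ give
$$\sum_yq_y\,\mathrm ds_y=0,\qquad q(I)\,\mathrm ds_I=\sum_{y\in I}q_y\,\mathrm ds_y. \tag{7}$$

Use the coordinates $u_y=\log(q_{y+1}/q_y)$ for $1\le y<d$, and set $D_y=s_{y+1}-s_y$. For $I=\{y,y+1\}$, the second identity in (7) reads
$$\mathrm ds_I=\mathrm ds_y+\frac{e^{u_y}}{1+e^{u_y}}\,\mathrm dD_y.$$
Its exterior derivative gives $\mathrm du_y\wedge\mathrm dD_y=0$. Hence $\mathrm dD_y=f_y\,\mathrm du_y$, where $\partial f_y/\partial u_z=0$ for $z\ne y$.

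Let $x_y=\sum_{j>y}q_j$. The first identity in (7) becomes $\mathrm ds_1=-\sum_yx_yf_y\,\mathrm du_y$. Equality of mixed derivatives gives
$$f_y\,\frac{\partial x_y}{\partial u_z}=f_z\,\frac{\partial x_z}{\partial u_y}\qquad(y\neq z).$$
Both partial derivatives equal $x_{\max(y,z)}(1-x_{\min(y,z)})>0$. So all $f_y$ coincide. There are at least two coordinates, so every partial derivative of their common value vanishes. Since $\mathcal Q$ is connected, that value is a constant $-c$.

It follows that $\mathrm d(s_y+c\log q_y)$ does not depend on $y$. By the first identity in (7), it is zero. The second identity then gives $s_I=-c\log q(I)+b_I$ almost everywhere. This proves the formula for almost every $q$, and continuity extends it to all $q$.

Finally, merging two nearby points from different fibers strictly increases $\mathcal L$. Superadditivity therefore forces $c\ge0$. ∎

### A.4. Proof of Theorem 4.3

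*Proof.* By (2), a pooling that changes the law strictly increases $\mathcal L$. This proves necessity.

For sufficiency, let $X,X'$ be states with $\sigma(X)=\sigma(X')=P$ and $\mathcal L(X)<\mathcal L(X')$. We show that $X\Rightarrow X'$. The state $X$ has at least two forecasts. Otherwise $X=[P]$, so $X'\Rightarrow X$ and $\mathcal L(X')\le\mathcal L(X)$.

*Step 1: a target that can absorb a remainder.* Write $X'=\sum_{j=1}^m[P_j]$. Choose a basis $(Z_i)$ of $\mathbb R^J$ inside $\mathcal U$, and put $Z=\sum_iZ_i$. For sufficiently small $\eta>0$,
$$X^*=\sum_j[P_j-\eta Z]+m\eta\sum_i[Z_i]$$
is a state with $\sigma(X^*)=P$ and $\mathcal L(X^*)>\mathcal L(X)$. Fix such an $\eta$. Define $\lambda_{ji}$ by
$$\sum_i\lambda_{ji}Z_i=(1-\delta)\eta Z+\delta\,(P_j-P/m),$$
and fix $\delta\in(0,1)$ so small that all $\lambda_{ji}$ are positive. Summing over $j$ gives $\sum_j\lambda_{ji}=(1-\delta)m\eta$.

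Let $W$ be any state with $\sigma(W)=\delta P$. Then $(1-\delta)X^*+W$ is the sum over $j$ of the states
$$(1-\delta)[P_j-\eta Z]+\frac Wm+\sum_i\lambda_{ji}[Z_i].$$
The $j$th of these has $\sigma$ equal to $P_j$, so it merges to $[P_j]$. Hence $(1-\delta)X^*+W\Rightarrow X'$. Since merges preserve $\sigma$, it suffices to prove
$$X\Rightarrow(1-\delta)X^*+W\qquad\text{for some state }W. \tag{8}$$

*Step 2: approximate conversion.* Choose an open convex $\mathcal Q'$ that contains the forecasts of $X$ and $X^*$ and has compact closure in $\mathcal Q$. Let $V$ be the space of finitely supported maps $z:\mathcal Q'\to\mathcal V$, with the norm $\sum_q\|z(q)\|$. Let $\mathcal M\subset V$ be the convex cone of differences $N_1-N_0$, where $N_0\Rightarrow N_1$ within the class $(\mathcal Q',\mathcal K)$.

We claim that $X^*-X$ lies in the closure of $\mathcal M$. Otherwise the Hahn–Banach theorem gives a linear functional $G$ with $G\ge0$ on $\mathcal M$ and $G(X^*-X)<0$. The function $P'\mapsto G([P'])$ satisfies Lemma A.3 for the smaller class. Since $\sigma(X^*)=\sigma(X)$,
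$$G(X^*-X)=c\,\big(\mathcal L(X^*)-\mathcal L(X)\big)\ge0,$$
which is a contradiction.

Thus, for every $\varepsilon>0$, there are states $N_0\Rightarrow N_1$ and an element $r\in V$ with
$$N_1-N_0=(1-\delta)(X^*-X)+r,\qquad\|r\|\le\varepsilon. \tag{9}$$

*Step 3: covering the error.* Fix $k_0\in\mathcal K$. Choose $M>0$ such that $Mk_0+k\in\mathcal C$ for all $k\in\mathcal V$ with $\|k\|\le1$. Let $\alpha$ be given by Lemma A.2 for the compact set $\{q\cdot k_0:q\in\overline{\mathcal Q'}\}$. These constants do not depend on $\varepsilon$, so we may take $\varepsilon=\alpha\delta/(2M)$ in (9).

Define
$$R=\sum_qM\|r(q)\|\,[q\cdot k_0].$$
By the choice of $M$, $R+r$ is a state. Producing $R$ by Lemma A.2 uses at most the fraction $M\varepsilon/\alpha=\delta/2$ of $X$. Hence
$$\tfrac\delta2X\Rightarrow R+W_1 \tag{10}$$
for some state $W_1$.

Put $Y_0=(1-\delta)X+R$ and $Y_1=(1-\delta)X^*+(R+r)$. By (9),
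$$Y_0+N_0\ \Rightarrow\ Y_0+N_1\ =\ Y_1+N_0.$$

*Step 4: supplying the catalyst.* Divide the last relation by a positive integer $t$ and apply it $t$ times. This gives
$$Y_0+N_0/t\ \Rightarrow\ Y_1+N_0/t. \tag{11}$$
The state $N_0$ has finitely many components. For large $t$, Lemma A.2 therefore gives $\frac\delta2X\Rightarrow N_0/t+W_2$ for some state $W_2$. Combining this with (10) and (11),
$$X\ \Rightarrow\ Y_0+N_0/t+W_1+W_2\ \Rightarrow\ (1-\delta)X^*+\big(R+r+N_0/t+W_1+W_2\big).$$
This is (8). ∎

### A.5. Proof of Theorem 4.5

*Proof.* Suppose that $\Phi$ is proper. Condition (ii) is Theorem 4.4. For (i), form a population with one covariate value for each forecast $\hat q$ of $\nu$. Give it the probability and the conditional interval distribution that $\hat q$ has under $\nu$. By Lemma 3.1(b), this population belongs to the full class and has truthful law $\nu^{\rm cal}$. The original forecasts have evaluation law $\nu$, so (i) follows.

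Conversely, assume (i) and (ii). Let $\mu$ be the truthful law of a population, and let $\nu$ be the evaluation law of a model on it. Then $\nu^{\rm cal}$ is the evaluation law of another model on the same population. By (2), either $\nu^{\rm cal}=\mu$ or $\mathcal L(\mu)<\mathcal L(\nu^{\rm cal})$. In both cases
$$\Phi(\mu)\le\Phi(\nu^{\rm cal})\le\Phi(\nu).$$

For (4), put $\mathrm{Pen}(\nu)=\Phi(\nu)-\Phi(\nu^{\rm cal})$. Fix $P$, and let $F_t$ be the set of values of $\Phi$ on calibrated evaluation laws with marginal $P$ and logarithmic score $t$. By (ii), every element of $F_t$ is at most every element of $F_{t'}$ when $t<t'$. So only countably many $F_t$ contain two or more points. Let $E_P$ be the set of these $t$, and choose $\Psi_P(t)\in F_t$ whenever $F_t$ is nonempty.

Finally, suppose that $\Phi$ is continuous along segments. Let $\mu\ne\mu'$ be calibrated, with marginal $P$ and the same score $t$. At least one of them differs from $[P]$, so $t<\mathcal L([P])$. By (ii),
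$$\Phi(\mu)\le\Phi\big((1-\lambda)\mu'+\lambda[P]\big)\qquad(0<\lambda<1).$$
Letting $\lambda\to0$ and exchanging $\mu$ and $\mu'$ gives $\Phi(\mu)=\Phi(\mu')$. ∎

### A.6. Proof of Corollary 4.6

*Proof.* Choose a nonzero $v\in\mathcal T$ with $Av=0$. Let $\mu_0,\mu_1$ be truthful laws with the same marginal. For small $t>0$, replace each component $[q\cdot k]$ of these laws by
$$\tfrac12[(q+tv)\cdot k]+\tfrac12[(q-tv)\cdot k].$$
The resulting truthful laws $\tilde\mu_0,\tilde\mu_1$ have the same distributions of $(AQ,I)$ as before. Their logarithmic scores are smaller by at least some $\eta>0$.

Let $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$, and define $\tilde\mu_\lambda$ in the same way. If $|\mathcal L(\mu_\lambda)-\mathcal L(\mu_{\lambda'})|<\eta$, Theorem 4.4 gives
$$\Phi(\mu_\lambda)=\Phi(\tilde\mu_\lambda)\le\Phi(\mu_{\lambda'}).$$
The reverse inequality follows by symmetry. So $\lambda\mapsto\Phi(\mu_\lambda)$ is locally constant on $[0,1]$, and hence constant. ∎

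## B. Proofs for Section 5

Throughout, let $\kappa_i=\mathrm{KL}(q_i\cdot k_i\,\|\,\hat q_i\cdot k_i)$ and $\bar\kappa=n^{-1}\sum_i\kappa_i$. The *regret* of a metric is its expectation under the forecasts minus its expectation under the ground truths.

### B.1. Proof of Proposition 5.2

*Proof.* Let $b_i=\mathbb E\psi_i$. By Lemma 3.1(a), $\psi_i(u)$ would have mean zero if $I_i$ had distribution $\hat q_i\cdot k_i$. It takes values in an interval of length one, so Pinsker's inequality gives $\|b_i\|^2\le\kappa_i/2$. By independence and (2), the regret is
$$\frac1{n^2}\Big[\Big\|\sum_ib_i\Big\|^2-\sum_i\|b_i\|^2+\sum_i\kappa_i\Big]\ \ge\ \frac{\bar\kappa}{2n}.$$
This proves strict properness.

Since $|\psi_i(u)|\le1-\hat q_i(I_i)$, we have $0\le\|\psi_i\|^2\le-\log\hat q_i(I_i)$. This gives the comparison with IC-Cal. ∎

### B.2. Proof of Theorem 5.3

*Proof.* For (b)$\Rightarrow$(a), sample $n$ subjects from a population. Apply properness conditionally on their covariates, and let $n\to\infty$.

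Now assume (a). By continuity, the properness inequality extends to ground truths and forecasts in $\Delta_\tau$ and to mechanisms with zero entries. Let
$$\varphi(q,I)=\big(\mathbf 1\{y\in I\}/q(I)-1\big)_{y\le d}.$$
The calibrated laws form the compact set $\mathcal P_0=\{\mu\in\mathcal P:\mathbb E_\mu[\varphi(Q,I)\mid Q]=0\}$. Fix $\varepsilon>0$.

*Step 1: the ranking extends to $\mathcal P_0$.* Let $\mu,\mu'\in\mathcal P_0$ satisfy $\bar\mu=\bar\mu'$ and $\mathcal L(\mu)\le\mathcal L(\mu')$. We show that $\Phi(\mu)\le\Phi(\mu')$.

Every element of $\mathcal P_0$ is a mixture of laws $\delta_q\otimes(q\cdot k)$. Approximating the mixing measures gives truthful laws $\mu_j\to\mu$ and $\mu_j'\to\mu'$ of the class in (a). Fix a truthful law $Y$ with two nearby forecasts and marginal $P_0\in\mathcal U$, so that $\mathcal L(Y)<\mathcal L([P_0])$. For fixed $\lambda\in(0,1)$ and large $j$, both
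$$(1-\lambda)\mu_j+\lambda Y\qquad\text{and}\qquad(1-\lambda)\mu_j'+\big[\lambda P_0+(1-\lambda)(\bar\mu_j-\bar\mu_j')\big]$$
are truthful laws. They have the same marginal, and the first has the strictly smaller score. Apply Theorem 4.4, let $j\to\infty$, and then let $\lambda\to0$.

*Step 2: a function of IC-Log.* Define
$$\Psi(t,P)=\max_{\mu\in\mathcal P_0}\big\{\Phi(\mu)-M(\mathcal L(\mu)-t)_+-M\|\bar\mu-P\|_1\big\},\qquad \Phi_0(\nu)=\Psi(\mathcal L(\nu),\bar\nu).$$
The function $\Psi$ is Lipschitz, and it is nondecreasing in $t$. By Step 1 and compactness, $\Phi_0$ decreases pointwise to $\Phi$ on $\mathcal P_0$ as $M\to\infty$. By Dini's theorem, we may fix $M$ such that $|\Phi_0-\Phi|\le\varepsilon$ on $\mathcal P_0$.

*Step 3: a switch that detects miscalibration.* Let $(a_j)$ be dense in the unit ball of $C(\Delta_\tau)$. Let $\xi(q,I)$ be the Hilbert-space vector $(2^{-j}a_j(q)\varphi(q,I))_{j\ge1}$, multiplied by a positive constant so that $\|\xi\|\le1$. Then $D(\nu)=\|\mathbb E_\nu\xi\|^2$ is continuous, takes values in $[0,1]$, and vanishes exactly on $\mathcal P_0$.

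Put $\chi(\nu)=1-(1-D(\nu)^2)^N$. By compactness, we may fix $N$ such that
$$(1-\chi)\,|\Phi_0-\Phi|\le2\varepsilon\qquad\text{on }\mathcal P. \tag{12}$$

*Step 4: the metric.* Let $\Lambda=\log(1/\tau)$. We define three bounded functions on disjoint blocks of observations $(\hat q_i,I_i)$.

- On $m$ observations, $f$ is the value of $\Phi$ at their empirical distribution.
- On $2m$ observations, $f_0$ is the expectation of $\Psi(\Lambda\bar\beta,\hat P)$ over auxiliary randomness. Here $\bar\beta$ is the average of independent Bernoulli variables with means $-\log\hat q_i(I_i)/\Lambda$ for the first $m$ observations, and $\hat P$ is the empirical interval distribution of the other $m$.
- On $4N$ observations, with $\xi_i=\xi(\hat q_i,I_i)$,
$$\gamma=1-\prod_{j=1}^N\big(1-\langle\xi_{4j-3},\xi_{4j-2}\rangle\langle\xi_{4j-1},\xi_{4j}\rangle\big).$$

Write $\nu f$ for the expectation of $f$ under independent sampling from $\nu$, and likewise for the other two functions. Then $\nu\gamma=\chi(\nu)$. On a compact space, empirical distributions converge in probability uniformly over $\nu$. We may therefore fix $m$ such that
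$$|\nu f-\Phi(\nu)|\le\varepsilon\quad\text{and}\quad|\nu f_0-\Phi_0(\nu)|\le\varepsilon\qquad\text{for all }\nu\in\mathcal P.$$

Let $U_n$ be the average of
$$f_0+\gamma\,(f+3\varepsilon-f_0)$$
over all ordered tuples of $3m+4N$ distinct subjects. Set
$$S_n=U_n+\frac\varepsilon\Lambda\,\mathcal L(\nu_n),\qquad \tilde\Phi(\nu)=(1-\chi(\nu))\,\nu f_0+\chi(\nu)\,(\nu f+3\varepsilon).$$

Tuples with a repeated index form a fraction $O(1/n)$ of all tuples. Hence, for independent observations whose distributions have average $\nu$,
$$\mathbb EU_n=\tilde\Phi(\nu)+O(1/n), \tag{13}$$
uniformly over those distributions. This includes deterministic observations. By (12), $|\tilde\Phi-\Phi|\le6\varepsilon$. Therefore
$$|S_n-\Phi(\nu_n)|\le7\varepsilon+O(1/n).$$

*Step 5: forecasts close to the truth.* Fix a tuple. By (2), the ground truth minimizes the unconditional success probability of each Bernoulli variable. These variables are independent of each other and of $\hat P$, and the distribution of $\hat P$ does not depend on the forecasts. Since $\Psi$ is nondecreasing in $t$, the term $f_0$ has nonnegative regret.

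Let $b_i=\mathbb E\xi_i$. Under $\hat q_i\cdot k_i$, the vector $\xi_i$ would have mean zero, so Pinsker's inequality gives $\|b_i\|\le\sqrt{2\kappa_i}$. By independence, with indices referring to positions in the block,
$$|\mathbb E\gamma|\le2^N\sum_{j=1}^N\|b_{4j-3}\|\,\|b_{4j-2}\|\,\|b_{4j-1}\|\,\|b_{4j}\|.$$
By Maclaurin's inequality, the average of each product over tuples is at most $(n^{-1}\sum_i\|b_i\|)^4\le4\bar\kappa^2$. The factor $f+3\varepsilon-f_0$ is bounded and independent of $\gamma$, and $\mathbb E\gamma=0$ at the ground truth.

The regret of $S_n$ is therefore at least $\varepsilon\bar\kappa/\Lambda-C\bar\kappa^2$, where $C>0$ does not depend on $n$. It is at least $\varepsilon\bar\kappa/(2\Lambda)$ whenever
$$\bar\kappa\le\kappa_*:=\frac{\varepsilon}{2\Lambda C}.$$

*Step 6: all other forecasts.* Suppose that $\bar\kappa>\kappa_*$. Let $\mu$ and $\nu$ be the average distributions of the observations under the ground truths and under the forecasts. They have the same interval marginal and $\mathcal L(\nu)\ge\mathcal L(\mu)$, so $\nu f_0\ge\mu f_0$. Properness of $\Phi$ also gives
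$$\nu f+3\varepsilon\ \ge\ \Phi(\nu)+2\varepsilon\ \ge\ \Phi(\mu)+2\varepsilon\ \ge\ \Phi_0(\mu)+\varepsilon\ \ge\ \mu f_0.$$
Since $0\le\chi\le1$ and $\chi(\mu)=0$, it follows that $\tilde\Phi(\nu)\ge\mu f_0=\tilde\Phi(\mu)$. By (13), the regret is at least $\varepsilon\bar\kappa/\Lambda-O(1/n)$. This is at least $\varepsilon\bar\kappa/(2\Lambda)$ once $n$ exceeds a threshold that does not depend on the subjects or the forecasts.

Thus, for each $\varepsilon>0$ and all sufficiently large $n$, the metric $S_n$ is strictly proper and lies within $8\varepsilon$ of $\Phi(\nu_n)$. Let $\varepsilon$ decrease to zero slowly with $n$, and use the average IC-Log for the finitely many initial sample sizes. This proves (b). ∎
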